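# A short proof of strong convergence for a perturbed hybrid steepest descent method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sahu, Shi, Wong and Yao proved strong convergence of a perturbed hybrid steepest descent method for strongly monotone Lipschitz variational inequalities over common fixed point sets in Hilbert space. They assume nearly nonexpansive auxiliary mappings, vanishing non-summable steps, relaxation parameters bounded away from 0 and 1, errors negligible relative to the steps, a demiclosedness property, and a condition on consecutive mappings. We give a short self-contained proof, in which every iterate with a large residual is replaced by the solution itself. This removes the need to prove that the residuals tend to zero, and shows that the condition on consecutive mappings is redundant. The estimates in the original statement need two corrections, which we make and justify by examples.

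*Mathematics Subject Classification.* 47H09, 47H10, 47J25.

*Key words and phrases.* Hybrid steepest descent method, variational inequalities, nearly nonexpansive sequences, demiclosedness.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$. Minimizing a differentiable convex function $\psi$ over $C$ is the case $F=\nabla\psi$ of the *variational inequality problem*

$$\text{find } x^*\in C\quad\text{such that}\quad\langle F(x^*),z-x^*\rangle\ge0\ \text{ for all } z\in C. \tag{1.1}$$

Suppose that $F$ is strongly monotone and Lipschitz. If $C$ is the fixed point set of a nonexpansive mapping, Yamada's hybrid steepest descent method [14] solves (1.1) without projecting onto $C$.

Sahu, Shi, Wong and Yao [10] allow $C=\bigcap_\lambda\operatorname{Fix}(T_\lambda)$ for an arbitrary family $\{T_\lambda\}$. Their iteration uses a sequence $\{S_n\}$ of auxiliary mappings:

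$$y_n=\theta_nx_n+(1-\theta_n)S_nx_n,\qquad x_{n+1}=y_n-\alpha_n\mu F(y_n). \tag{1.2}$$

Their main result [10, Theorem 5.1] states that $x_n\to x^*$ if $\{S_n\}$ is nearly nonexpansive with respect to $\{a_n\}$, a demiclosedness property holds (see Section 2 for both notions), and

- **(A1)** $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- **(A2)** $0<a\le\theta_n\le b<1$;
- **(A3)** for each $z\in C$, the ratios $(\|S_nz-z\|+a_n)/\alpha_n$ tend to $0$ and are at most a fixed constant $K$;
- **(A4)** $\|S_{n+1}x_n-S_nx_n\|\to0$.

The difficulty in theorems of this kind is to show that the residuals $\|x_n-S_nx_n\|$ tend to zero, at least along suitable indices. We know of three approaches.

The proof in [10] treats the whole sequence, using (A4) and a lemma of Suzuki [11].

For unperturbed operators there are theorems with no condition like (A4); see [1, 2, 3, 5]. The usual tool is a lemma of Maingé [7], which leads to one case where $\|x_n-x^*\|$ eventually decreases and another where a special sequence of indices is constructed. The lemmas of [6, 9] package such an analysis as a statement about real sequences. A recent relative is [4, Lemma 3.1].

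The shortest argument we know, and the closest to ours, is one we attribute from memory to Wang and Xu [12]. In a recursion $s_{n+1}\le(1-\alpha_n)s_n+\alpha_nb_n$, a negative multiple of the squared residual divided by $\alpha_n$ is kept inside $b_n$. One shows by contradiction that $\limsup b_n$ is finite, and deduces that the residuals vanish along a subsequence attaining it.

We bypass this step. A large residual makes the unfavorable term of the one-step estimate harmless. At such indices we may therefore replace the iterate in that term by $x^*$. The modified sequence has vanishing residuals *by definition*, and demiclosedness applies to it directly.

The ingredients have precedents. Playing the residual against the unfavorable term underlies the last two approaches. Filling gaps in a sequence with a fixed point appears in Aoyama and Toyoda [3, Lemma 2.11], where it transfers hypotheses to Maingé's indices. Our observation is that a substitution governed by a threshold makes any analysis of those indices unnecessary.

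Section 2 fixes terminology. Section 3 derives the one-step estimate, and Section 4 proves convergence. Section 5 contains examples, two of which explain our corrections to the estimates printed in [10]. The only non-elementary fact we use is that a bounded sequence in $\mathcal H$ has a weakly convergent subsequence.

## 2. Preliminaries

Throughout, $\{T_\lambda:\lambda\in\Lambda\}$ and $\{S_n:n\ge1\}$ are families of self-mappings of $\mathcal H$, and $C=\bigcap_\lambda\operatorname{Fix}(T_\lambda)$ is nonempty, closed and convex. The operator $F:\mathcal H\to\mathcal H$ is *$\eta$-strongly monotone* and *$L$-Lipschitz*, with $0<\eta\le L$:

$$\langle F(x)-F(y),x-y\rangle\ge\eta\|x-y\|^2,\qquad\|F(x)-F(y)\|\le L\|x-y\|.$$

Let $x^*$ be the solution of (1.1). Fix $\mu\in(0,2\eta/L^2)$ and put

$$g=\mu F(x^*),\qquad\tau=1-\sqrt{1-\mu(2\eta-\mu L^2)}\in(0,1]. \tag{2.1}$$

**Definition 2.1** (see [10])**.**

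(i) $\{S_n\}$ is *nearly nonexpansive* with respect to a positive null sequence $\{a_n\}$ if $\|S_nx-S_ny\|\le\|x-y\|+a_n$ for all $x,y$ and $n$.

(ii) $\{I-T_\lambda\}$ is *demiclosed at zero with respect to* $\{I-S_n\}$ if, whenever $u_n-S_nu_n\to0$, every weak limit of a subsequence of $\{u_n\}$ lies in $C$.

**Lemma 2.2** (Yamada [14])**.** *For $\alpha\in(0,1]$, the mapping $I-\alpha\mu F$ is $(1-\tau\alpha)$-Lipschitz.*

*Proof.* Expanding the square gives

$$\|(I-\mu F)x-(I-\mu F)y\|^2\le(1-2\mu\eta+\mu^2L^2)\|x-y\|^2=(1-\tau)^2\|x-y\|^2.$$

Now write $I-\alpha\mu F=(1-\alpha)I+\alpha(I-\mu F)$. $\square$

## 3. The algorithm and its properties

**Algorithm 3.1.** Choose $x_1\in\mathcal H$, steps $\alpha_n\in(0,1]$ and parameters $\theta_n\in(0,1)$. Generate $\{x_n\}$ and $\{y_n\}$ by (1.2).

We work under two assumptions, which are weaker than those of [10] (see Corollary 4.2).

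- **(B1)** $\sum_n\alpha_n=\infty$ and $\alpha_n/(\theta_n(1-\theta_n))\to0$. In particular, $\alpha_n\to0$.
- **(B2)** $\|S_nx-x^*\|\le\|x-x^*\|+e_n$ for all $x$ and $n$, where $0\le e_n\le K\alpha_n$ and $e_n/\alpha_n\to0$.

Write

$$d_n=\|x_n-x^*\|,\qquad r=\max\{d_1,(\|g\|+K)/\tau\},\qquad c_n=(1-\tau\alpha_n)\theta_n(1-\theta_n).$$

The following is the usual one-step computation, with the residual term retained.

**Proposition 3.2.** *Assume* (B2). *Then for every $n$ we have $d_n\le r$, $\|y_n-x^*\|\le r+e_n$, and*

$$d_{n+1}^2\le(1-\tau\alpha_n)d_n^2+\Big[2\alpha_n\langle g,x^*-y_n\rangle-c_n\|x_n-S_nx_n\|^2\Big]+\delta_n, \tag{3.1}$$

*where $\delta_n=\alpha_n^2\|g\|^2+2\mu L(r+e_n)\alpha_n^2\|g\|+(2r+e_n)e_n$.*

*Proof.* By (B2) and the identity $\|\theta p+(1-\theta)q\|^2=\theta\|p\|^2+(1-\theta)\|q\|^2-\theta(1-\theta)\|p-q\|^2$,

$$\|y_n-x^*\|^2\le(d_n+e_n)^2-\theta_n(1-\theta_n)\|x_n-S_nx_n\|^2. \tag{3.2}$$

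Lemma 2.2, applied at the points $y_n$ and $x^*$, gives

$$\|x_{n+1}-x^*+\alpha_ng\|\le(1-\tau\alpha_n)\|y_n-x^*\|. \tag{3.3}$$

Hence $d_{n+1}\le(1-\tau\alpha_n)d_n+\alpha_n(K+\|g\|)$. So $d_n\le r$ by induction, and $\|y_n-x^*\|\le r+e_n$ by (3.2).

Square (3.3), and substitute $x_{n+1}=y_n-\alpha_n\mu F(y_n)$ in the cross term:

$$d_{n+1}^2\le(1-\tau\alpha_n)\|y_n-x^*\|^2+2\alpha_n\langle g,x^*-y_n\rangle+2\alpha_n^2\langle g,\mu F(y_n)\rangle-\alpha_n^2\|g\|^2.$$

Now (3.1) follows from (3.2) and the bounds

$$(d_n+e_n)^2\le d_n^2+(2r+e_n)e_n,\qquad\|\mu F(y_n)\|\le\|g\|+\mu L(r+e_n).\qquad\square$$

## 4. Convergence of the algorithm

**Theorem 4.1.** *In the setting of Section 2, let $\{x_n\}$ be generated by Algorithm 3.1, and assume* (B1) *and* (B2).

(a) *For every $n$,*

$$\|x_n-x^*\|\le r=\max\{\|x_1-x^*\|,(\mu\|F(x^*)\|+K)/\tau\},$$

*and*

$$\begin{aligned}\|x_{n+1}-x^*\|^2\le{}&(1-\tau\alpha_n)\|x_n-x^*\|^2+\mu^2\alpha_n^2\|F(x^*)\|^2+2(r+e_n)L\mu^2\alpha_n^2\|F(x^*)\|\\&+2\mu\alpha_n\langle F(x^*),x^*-y_n\rangle+(2r+e_n)e_n.\end{aligned} \tag{4.1}$$

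(b) *If $\{I-T_\lambda\}$ is demiclosed at zero with respect to $\{I-S_n\}$, then $x_n\to x^*$ strongly.*

*Proof.* (a) This is Proposition 3.2 with the residual term dropped.

(b) Put $M=2\|g\|(r+K)$, so that $2\langle g,x^*-y_n\rangle\le M$ for all $n$. Define bounded sequences $\{u_n\}$ and $\{v_n\}$ by

$$(u_n,v_n)=\begin{cases}(x_n,y_n)&\text{if } c_n\|x_n-S_nx_n\|^2\le M\alpha_n,\\(x^*,x^*)&\text{otherwise.}\end{cases} \tag{4.2}$$

Whenever the second line applies, the bracket in (3.1) is negative. Thus, for every $n$,

$$d_{n+1}^2\le(1-\tau\alpha_n)d_n^2+2\alpha_n\langle g,x^*-v_n\rangle+\delta_n. \tag{4.3}$$

By (B1), $c_n>0$ for large $n$ and $\alpha_n/c_n\to0$. By (B2), $\|x^*-S_nx^*\|\le e_n$. So (4.2) gives

$$\|u_n-v_n\|\le\|u_n-S_nu_n\|\le\max\Big\{\sqrt{M\alpha_n/c_n},\ e_n\Big\}\to0.$$

Choose a subsequence of $\{v_n\}$ that attains $\limsup_n\langle g,x^*-v_n\rangle$ and converges weakly, say to $z$. The corresponding subsequence of $\{u_n\}$ has the same weak limit, so $z\in C$ by demiclosedness. By (1.1),

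$$\limsup_{n\to\infty}\langle g,x^*-v_n\rangle=\langle g,x^*-z\rangle\le0.$$

Let $\varepsilon>0$. Since $\delta_n/\alpha_n\to0$, there is an $N$ such that the last two terms of (4.3) sum to at most $\tau\alpha_n\varepsilon$ for $n\ge N$. For these $n$ we have $d_{n+1}^2-\varepsilon\le(1-\tau\alpha_n)(d_n^2-\varepsilon)$, and hence

$$d_{n+1}^2\le\varepsilon+r^2\exp\Big(-\tau\sum_{k=N}^n\alpha_k\Big).$$

As $\sum_k\alpha_k=\infty$ and $\varepsilon$ is arbitrary, $d_n\to0$. $\square$

The last paragraph is the standard argument behind Xu's lemma [13, Lemma 2.5]. We now recover the main theorem of [10].

**Corollary 4.2** (cf. [10, Theorem 5.1])**.** *In the setting of Section 2, let $\{S_n\}$ be nearly nonexpansive with respect to $\{a_n\}$, and let $\{x_n\}$ be generated by Algorithm 3.1. Assume* (A1), (A2) *and* (A3). *Then assertions* (a) *and* (b) *of Theorem 4.1 hold with $e_n=\|S_nx^*-x^*\|+a_n$.*

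*Proof.* (A1) and (A2) imply (B1). Since

$$\|S_nx-x^*\|\le\|S_nx-S_nx^*\|+\|S_nx^*-x^*\|\le\|x-x^*\|+e_n,$$

(A3) at the single point $z=x^*$ implies (B2). $\square$

**Remark 4.3.** Corollary 4.2 differs from the statement printed in [10] in three respects.

(i) Assumption (A4) is absent. It follows from the remaining hypotheses of part (b), because $\|S_{n+1}x_n-S_nx_n\|\le2d_n+e_n+e_{n+1}\to0$.

(ii) Our $\tau$ is Yamada's constant (2.1). The formula in [10, Lemma 2.2] omits the leading "$1-$". Example 5.1 shows that this misprint must be corrected.

(iii) The estimate [10, (5.1)] is (4.1) with $e_n$ replaced by $0$. In that form it is false for perturbed operators, by Example 5.2. What the proof in [10] derives is (4.1) with the factors $r+e_n$ and $2r+e_n$ enlarged to $r+K$ and $2r+K$. Thus (4.1) implies the estimate actually proved there, and agrees with the printed one when $e_n=0$. As in [10], $r$ may be replaced by any larger number.

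**Remark 4.4.** Each approach described in Section 1 uses boundedness, a one-step estimate, a weak limit and a scalar recursion, as ours does. The definition (4.2) replaces what they need in addition.

(i) From the proof in [10], it removes the rewriting of (1.2) as an averaged iteration, the estimate of successive differences, and Suzuki's lemma.

(ii) From proofs based on [7] or [6, 9], it removes the construction of special indices and the case analysis on the behavior of $\{d_n\}$.

(iii) From the argument we attribute to [12], it removes the proof by contradiction that $\limsup b_n$ is finite, and the deduction that the residuals vanish along a subsequence.

Moreover, the last two approaches control the residuals only along selected indices, whereas Definition 2.1(ii) concerns whole sequences. To prove Corollary 4.2 they would need a further transfer step, such as [3, Lemma 2.11]. The sequence $\{u_n\}$ meets the definition as it stands.

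## 5. Examples

In each example $\mathcal H=\mathbb R$, $\eta=L=1$, the family $\{T_\lambda\}$ consists of one mapping $T$, and $x^*=0$. Demiclosedness is immediate in all three.

**Example 5.1** (the constant $\tau$)**.** Take

$$F=T=S_n=I,\quad\mu=\tfrac14,\quad\theta_n=\tfrac12,\quad\alpha_n=\tfrac1n,\quad a_n=\tfrac1{n^2},\quad x_1=1.$$

Then (A1)–(A4) hold and $x_2=3/4$. The constant printed in [10] is $3/4$, with which [10, (5.1)] at $n=1$ reads $9/16\le1/4$. Formula (2.1) gives $\tau=1/4$ and the true inequality $9/16\le3/4$.

**Example 5.2** (the perturbation term)**.** Take

$$F=I,\quad T=0,\quad S_nx=\tfrac1{n^2},\quad\mu=\theta_n=\tfrac12,\quad\alpha_n=\tfrac1n,\quad a_n=\tfrac1{n^2},\quad x_1=0.$$

Again (A1)–(A4) hold, and both formulas for $\tau$ give $1/2$. Since $x_1=x^*$ and $F(x^*)=0$, the right side of [10, (5.1)] vanishes at $n=1$. However, $x_2=1/4$. So the estimate must contain a term accounting for the perturbation.

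**Example 5.3** (the limit in (B1))**.** Take

$$F(x)=x-1,\quad T=S_n=0,\quad\mu=1,\quad\alpha_n=\tfrac1{n+2},\quad\theta_n=\tfrac n{n+1},\quad x_1=\tfrac12.$$

Then (B2) holds with $e_n=0$, $\sum_n\alpha_n=\infty$, and $\alpha_n/(\theta_n(1-\theta_n))\to1$. The iteration is $x_{n+1}=(nx_n+1)/(n+2)$, so $x_n=1/2\ne x^*$ for all $n$. Hence boundedness of the ratio in (B1) does not suffice, even when $\alpha_n\to0$.
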